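# Optimal Formulation Size for Learning to Bid in Discriminatory Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bidder who demands $M$ units in repeated discriminatory (pay-as-bid) auctions, bids in increments of $\epsilon$, and has cost of capital $\alpha\in[0,1]$. Golrezaei and Sahoo (2026) require cumulative bids to stay below cumulative values. They encode such bids as paths in a directed acyclic graph with $O(M^2/\epsilon^3)$ edges, on which all their learning algorithms run. We determine how small this graph can be. If $\alpha=1$, or if $M$ and $1/\epsilon$ are at least $48/\sqrt{1-\alpha}$, the optimal worst-case number of edges is
$$\Theta\Big(\frac M\epsilon+(1-\alpha)^{3/2}\frac{M^2}{\epsilon^2}\Big).$$
The upper bound speeds up their full-information algorithm without changing its regret bound. For $\alpha<1$, a learner on a graph smaller than a constant times the second term loses a constant amount of utility per round, where the loss depends only on $\alpha$. General linear programs do little better: for fixed $\alpha<1$, every formulation needs $(M/\epsilon)^{2-o(1)}$ inequalities, even if an inverse-polynomial error is allowed. The lower bounds use no complexity assumptions.

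## 1. Introduction

Treasuries and electricity markets often sell identical units by pay-as-bid (PAB) auctions. A participant submits one bid per unit and pays her winning bids. There are exponentially many bid vectors, so efficient learning relies on a compact representation of them.

For a profit maximizer, a small representation is easy to find. She never gains by bidding above a unit's value, so each bid is constrained only by that value and by the preceding bid. Golrezaei and Sahoo (2026) observe that this fails when payments are weighted by a cost of capital $\alpha<1$. They adopt *cumulative no-overbidding* (NOB), under which shading the early bids creates room to overbid later. Their directed acyclic graph (DAG) therefore records the running sum of the bids, and its size governs the time and space of each of their algorithms. We ask how much of this size is necessary.

### 1.1 Our Contributions

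Write $\beta=1-\alpha$. In this summary, either $\beta=0$ or $\min\{M,1/\epsilon\}\ge48/\sqrt\beta$.

**A Smaller DAG.** We construct a DAG with $O(M/\epsilon+\beta^{3/2}M^2/\epsilon^2)$ edges that always contains an optimal NOB strategy (Theorem 3.1). Only about $\beta M/\epsilon$ values of the running sum matter, and they matter only for an $O(\sqrt\beta)$ fraction of the unit–price pairs. The same bound holds for the per-round cost of full-information learning, for any number of contexts (Theorem 3.2).

**Lower Bound for DAGs.** This size is optimal up to an absolute constant, in all three parameters (Theorem 4.5). The lower bound allows arbitrary graphs and edge weights. In particular, the graph need not process the units in order. For $\alpha<1$, a learner on a DAG with fewer than a constant times $\beta^{3/2}M^2/\epsilon^2$ edges has regret at least $\tau_\alpha T$ over $T$ rounds, where $\tau_\alpha>0$ does not depend on $M$ or $\epsilon$ (Theorem 4.4).

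**Lower Bound for Linear Programs.** A learner could abandon paths and run mirror descent over another polytope. We show that any such polytope needs $\Omega_\eta\big(\beta^{-1/2}(\beta M/\epsilon)^{2-\eta}\big)$ inequalities, for every $\eta\in(0,1)$, or else the regret is linear (Theorem 5.3). Thus the exponent of $M/\epsilon$ is $1$ for profit maximizers and $2$ for every fixed $\alpha<1$.

The lower bounds concern representations chosen before the competing bids are seen. They are not running-time lower bounds for unrestricted algorithms.

### 1.2 Related Works

**Multi-unit Auctions.** Galgana and Golrezaei (2023) treat $\alpha=1$ with a dynamic program on unit–price pairs. The closest work is Golrezaei and Sahoo (2026), compared with ours in Table 1. One step of our upper bound, splitting a price drop into single increments, follows the representation of Potfer et al. (2024) for uniform-price auctions. We know of no earlier lower bound on formulation size for bidding in PAB auctions.

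*Table 1: Comparison with Golrezaei and Sahoo (2026).*

| Facet | Golrezaei and Sahoo | This paper |
|---|---|---|
| DAG size, offline time, and per-round time and space under full information | $O(M^2/\epsilon^3)$ | $O(M/\epsilon+\beta^{3/2}M^2/\epsilon^2)$ |
| Lower bound for DAGs | – | $\Omega(M/\epsilon+\beta^{3/2}M^2/\epsilon^2)$ |
| Lower bound for linear programs, fixed $\alpha<1$ | – | $(M/\epsilon)^{2-o(1)}$ |

**Extended Formulations.** Learning over paths and polytopes goes back to Takimoto and Warmuth (2003) and Koolen et al. (2010). Our DAG bound is a cut-and-paste argument in the tradition of Jerrum and Snir (1982) and Fiorini and Pashkovich (2015).

Our bound for linear programs (LPs) uses the rectangle covers of Yannakakis (1991), applied to squares of affine forms as in Fiorini et al. (2015). For such squares on $\{0,1\}^d$, Kaibel and Weltge (2015) prove a bound of $1.5^d$. To reach exponent $2$, we need a bound almost linear in the number of points. Kwan et al. (2022) obtain one using polynomials of growing degree, whereas our embedding supplies only quadratics. We therefore prove the covering bound we need over a large alphabet.

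**Convolution.** Our hard instance contains $(\max,+)$-convolution. Truly subquadratic algorithms for the integer version of that problem have recently been reported; see Zhou (2026, Section 3.2). Our results do not rely on its computational hardness.

## 2. Model

**Notations.** Let $[a]=\{1,\dots,a\}$ and let $\mathbb I[\cdot]$ be the indicator function. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on their subscripts. We assume $n=1/\epsilon\ge2$ is an integer, and set $\mathbb G=\{0,\epsilon,\dots,1\}$ and $\beta=1-\alpha$.

### 2.1 Pay-as-Bid Auctions

The valuation $\mathbf v\in[0,1]^M$ is nonincreasing. Let $\mathcal B$ be the set of nonincreasing bid vectors in $\mathbb G^M$. Put $W_j=\sum_{i\le j}v_i$ and $B_j=\sum_{i\le j}b_i$. The NOB strategies are
$$\mathcal B_{\mathbf v}=\{\mathbf b\in\mathcal B: B_j\le W_j\text{ for all }j\}.$$

**Allocation and Payment Rule.** We summarize the competing bids by a *profile*, a nondecreasing vector $\boldsymbol\theta\in(\mathbb G\cup\{1+\epsilon\})^M$. Here $\theta_j$ is the least bid that wins a $j$-th unit. The utility is
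$$U(\mathbf b;\boldsymbol\theta)=\sum_{j=1}^M(v_j-\alpha b_j)\,\mathbb I[b_j\ge\theta_j].\tag{1}$$
For the lower bounds, $M$ units are sold and ties favor the bidder, as in the lower bound of Golrezaei and Sahoo. Every profile can then occur.

For nonnegative weights $\mu$ on profiles, let $N_j^\mu(p)=\sum_{\boldsymbol\theta:\theta_j\le p}\mu_{\boldsymbol\theta}$ and
$$U(\mathbf b;\mu)=\sum_{\boldsymbol\theta}\mu_{\boldsymbol\theta}U(\mathbf b;\boldsymbol\theta)=\sum_j(v_j-\alpha b_j)N^\mu_j(b_j).\tag{2}$$
Write $\mathsf{OPT}(\mu)=\max_{\mathbf b\in\mathcal B_{\mathbf v}}U(\mathbf b;\mu)$.

Let $\mathbf e^{j,p}$ be the profile with $j-1$ zeros, then $p$, and then entries $1+\epsilon$. For $p\in\mathbb G$,
$$U(\mathbf b;\mathbf e^{j,p})-U(\mathbf b;\mathbf e^{j,p+\epsilon})=(v_j-\alpha p)\,\mathbb I[b_j=p].\tag{3}$$

### 2.2 Problem Statement

**Definition 1.** A *bidding DAG* for $\mathbf v$ is a DAG with a source and a distinct sink, together with a strategy in $\mathcal B_{\mathbf v}$ for each source–sink path. For every profile there must be real edge weights under which each path's weight is the utility of its strategy. The DAG is *exact* if, for every finite sequence of profiles, some path maximizes total utility over $\mathcal B_{\mathbf v}$.

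The graph of Golrezaei and Sahoo is an exact bidding DAG once its losses are converted back to utilities.

**Definition 2.** An *LP formulation* for $\mathbf v$ of *size* $R$ and *error* $\gamma$ consists of a nonempty polytope $P$ and an affine function $\ell_{\boldsymbol\theta}$ on $P$ for each profile. The polytope may have any dimension, and is described by $R$ inequalities and any number of equations. For every probability distribution $\mu$ on profiles, we require
$$\Big|\max_{y\in P}\sum_{\boldsymbol\theta}\mu_{\boldsymbol\theta}\ell_{\boldsymbol\theta}(y)-\mathsf{OPT}(\mu)\Big|\le\gamma .$$

The unit flows of an exact bidding DAG form a formulation with error zero and one inequality per edge.

**Performance Metric.** Valuations (contexts) are drawn i.i.d., and the profiles of the $T$ rounds are fixed in advance. Regret is the expected shortfall relative to the best map from valuations to NOB strategies. There is no budget, and our lower bounds use a single valuation.

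A learner *runs on a bidding DAG* if it always submits the strategy of some path. It *runs on a polytope* $P$ if it picks a point $y\in P$ in each round and samples from an associated lottery on $\mathcal B_{\mathbf v}$, whose expected utility against each profile is affine in $y$. The feedback and the update rule are unrestricted.

**Assumption 1.** $\alpha<1$ and $\min\{M,1/\epsilon\}\ge48/\sqrt\beta$.

## 3. A Smaller DAG

### 3.1 Offline Setting

A bid with $\alpha b_j>v_j$ is never useful, so no unit needs to be overbid by more than $\beta$. Once the bidder is certain to accumulate slack $W_j-B_j\ge\beta M$, she can therefore forget the running sum. Since bids are nonincreasing, this happens as soon as the current bid lies well below many of the remaining values.

**Theorem 3.1.** *For every $\alpha\in[0,1]$ and $\mathbf v$, an exact bidding DAG with $O(S)$ edges can be built in $O(S)$ time, where*
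$$S=\frac M\epsilon+\frac{\beta M}{\epsilon}\Big(\frac{\sqrt\beta M}{\epsilon}+M+\frac1\epsilon\Big).$$
*We always have $S\lesssim M^2/\epsilon^2$. If $\alpha=1$ or Assumption 1 holds, then $S\lesssim M/\epsilon+\beta^{3/2}M^2/\epsilon^2$.*

### 3.2 Online Setting

**Overview of the Algorithm.** For each pair $(j,p)$, the learner counts the past rounds with $\theta_j\le p$. As in Golrezaei and Sahoo (2026, Section 5), these statistics are shared by all contexts. On seeing a valuation, she builds its DAG and samples a path by exponential weights.

**Theorem 3.2.** *Under full information, this algorithm has regret $O(M^{3/2}\sqrt{T\log(1/\epsilon)})$. It keeps $O(M/\epsilon)$ counters between rounds, and uses $O(S)$ arithmetic operations and space per round.*

## 4. Lower Bound for DAGs

### 4.1 Constructing the Hard Valuation

Under Assumption 1, set
$$k=\lceil2/\sqrt\beta\rceil,\qquad m=\lfloor M/(6k)\rfloor,\qquad L=\lfloor n/(16k)\rfloor .$$
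Since $k\le3/\sqrt\beta$, we have $m,L\ge1$ and $Lm\gtrsim\beta Mn$.

Divide the first $3km$ units into $k$ consecutive *groups*, each consisting of three consecutive *blocks* of $m$ units. The remaining $M_0\ge M/2$ units form the *tail*. Define reference prices by $c_j=1-8L(i-1)\epsilon$ in group $i$, and $c_j=1-8Lk\epsilon$ in the tail. All of them are at least $1/2$. Let
$$\Delta=12mL+2m(L-1)+(m-1),\qquad v_j=\begin{cases}c_j&\text{in the groups},\\ c_j-\Delta\epsilon/M_0&\text{in the tail}.\end{cases}$$
As $\Delta<14mL$, we have $\Delta\epsilon/M_0\le28/(96k^2)\le\beta/4$. Hence
$$\beta/4\le v_j-\alpha p\le1\qquad\text{for all }j\text{ and }0\le p\le c_j.\tag{4}$$
Call $\delta_j=(c_j-b_j)/\epsilon$ the *depth* of bid $j$. Then $B_M=W_M$ exactly when $\sum_j\delta_j=\Delta$.

**The Hard Strategies.** To bid the reference price on the whole tail, the bidder must shade earlier bids by $\Delta$ increments in total. We let one group do this, splitting the amount among its three blocks.

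A *code* is a pair $(\ell,r)\in X=\{0,\dots,L-1\}\times\{0,\dots,m-1\}$. Block $h\in[3]$ of a group *carries* this code if its first $m-r$ units have depth $2(Lh+\ell)$ and its last $r$ units have depth one greater. For example, if $m=3$, $L=2$ and $h=1$, the six codes give the depth patterns 444, 445, 455, 666, 667 and 677.

Let $\mathcal F$ consist of the bid vectors in which the three blocks of one group carry codes satisfying
$$\xi_1+\xi_2+\xi_3=(L-1,m-1),\tag{5}$$
and all other units have depth zero. Then
$$|\mathcal F|=k\binom{L+1}2\binom{m+1}2\gtrsim\beta^{3/2}M^2/\epsilon^2.\tag{6}$$

A *label* is an element of $\mathcal I=[k]\times[3]\times X$. For $\mathbf b\in\mathcal B$, let $\delta_{(1)},\dots,\delta_{(m)}$ be the depths in block $h$ of group $i$, and define $z(\mathbf b)\in\mathbb R^{\mathcal I}$ by
$$z_{i,h,(\ell,r)}(\mathbf b)=\mathbb I[\delta_{(m-r)}=2(Lh+\ell)]-\mathbb I[\delta_{(m-r+1)}=2(Lh+\ell)].\tag{7}$$
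The second term is omitted when $r=0$. For $\mathbf b\in\mathcal F$, the vector $z(\mathbf b)$ is the indicator of the three labels that $\mathbf b$ carries. By (5), distinct members of $\mathcal F$ share at most one label.

**Lemma 4.1.** *We have $\mathcal F\subseteq\mathcal B_{\mathbf v}$. There are functions $\pi_j:\mathbb G\to\mathbb Z$ with $|\pi_j|\le2n$ such that $\Pi(\mathbf b)=\sum_j\pi_j(b_j)$ is nonnegative on $\mathcal B$ and*
$$\mathcal F=\{\mathbf b\in\mathcal B:\Pi(\mathbf b)=0,\ B_M=W_M\}.$$

### 4.2 Counting Edges

Every member of $\mathcal F$ is needed against some competition, and each one needs an edge of its own. Put $\tau_\alpha=(\beta/16)^{k+7}$, which depends only on $\alpha$.

**Lemma 4.2.** *For each $\mathbf b^*\in\mathcal F$ there is a distribution $\mu$ such that $U(\mathbf b;\mu)\le U(\mathbf b^*;\mu)-\tau_\alpha$ for every other $\mathbf b\in\mathcal B_{\mathbf v}$.*

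**Lemma 4.3.** *The paths of a bidding DAG for $\mathbf v$ with $E$ edges represent at most $E$ members of $\mathcal F$.*

**Theorem 4.4.** *Suppose Assumption 1 holds. A bidding DAG for $\mathbf v$ with fewer than $|\mathcal F|$ edges is not exact. For every $T$, any learner running on it has regret at least $\tau_\alpha T$ on some sequence of profiles.*

**Theorem 4.5.** *Suppose $\alpha=1$ or Assumption 1 holds. The maximum over valuations of the least number of edges in an exact bidding DAG is*
$$\Theta\big(M/\epsilon+\beta^{3/2}M^2/\epsilon^2\big),$$
*with absolute implied constants.*

## 5. Lower Bound for Linear Programs

An LP can be exponentially smaller than every DAG for the same problem (Fiorini and Pashkovich, 2015), so we need a different argument. We first show that competing bids can express any objective on the labels. Let $\mathcal Z=\{z(\mathbf b):\mathbf b\in\mathcal F\}$.

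**Lemma 5.1.** *There are a number $K$ and nonnegative weights $\mu^g$, affine in $g\in[-1,1]^{\mathcal I}$, such that $\|\mu^g\|_1\lesssim_\alpha(Mn)^2$ and*
$$\mathsf{OPT}(\mu^g)=K+\max_{z\in\mathcal Z}\langle g,z\rangle .$$

By (5), these objectives include every function $f_1(\xi_1)+f_2(\xi_2)+f_3(\xi_1+\xi_2)$, up to scale. We write $\xi_1$ and $\xi_2$ as digit vectors $\mathbf x,\mathbf x'\in\{0,\dots,q-1\}^d$. Every squared affine form in $\mathbf x+q\mathbf x'$ is then such a function, and the vector $\mathbf x+q\mathbf x'$ determines both codes. This lets us apply the next lemma.

A *rectangle* in a matrix is the product of a set of rows and a set of columns. A *cover* is a family of rectangles that contain no zero entry and together contain all nonzero entries.

**Lemma 5.2.** *For every integer $Q\ge2$ and $\eta\in(0,1)$, there are positive integers $A,D$ with the following property. For $d\ge0$, consider the matrix with entries $(\langle\mathbf a,\mathbf u\rangle-w)^2$, whose rows and columns are indexed by*
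$$(\mathbf a,w)\in[A]^d\times\{D,\dots,D+AQd\}\quad\text{and}\quad\mathbf u\in\{0,\dots,Q-1\}^d .$$
*Every cover of this matrix has $\gtrsim_{Q,\eta}Q^{(1-\eta)d}$ rectangles.*

**Theorem 5.3.** *For every $\alpha<1$ and $\eta\in(0,1)$ there is $\gamma_{\alpha,\eta}>0$ such that the following holds under Assumption 1. Every LP formulation for $\mathbf v$ with error $\gamma=\gamma_{\alpha,\eta}(\epsilon/M)^7$ has size*
$$R\gtrsim_\eta\beta^{-1/2}(\beta M/\epsilon)^{2-\eta}.$$
*For every $T$, a learner running on a polytope with fewer inequalities has regret at least $\gamma T$ on some sequence of profiles.*

For fixed $\alpha$ and $\eta$, such a learner thus fails the guarantee of Theorem 3.2 at a horizon polynomial in $M/\epsilon$.

## 6. Conclusion

The DAG of Golrezaei and Sahoo can be reduced by a factor of order $1/\epsilon$, and by more when $\alpha$ is close to one. The resulting size is optimal among DAGs. For fixed $\alpha<1$, its exponent is optimal among all linear formulations. Two questions remain open. Can an algorithm outside these models solve the offline problem in time $(M/\epsilon)^{2-\Omega(1)}$? And can an LP be much smaller when a small constant error per round is allowed, which Theorem 4.4 rules out for DAGs?

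## Appendix A. Omitted Proofs

### A.1 Proof of Theorem 3.1

Set $v_0=1$, $W_0=0$, and $v_j=0$ for $j>M$. Let $\bar b_j$ be the largest $p\in\mathbb G$ with $\alpha p\le v_j$. This sequence is nonincreasing, and $\bar b_j\le v_j+\beta$.

Replacing each $b_j$ by $\min\{b_j,\bar b_j\}$ preserves monotonicity and NOB. Each term of (1) that changes goes from nonpositive to nonnegative. So it suffices to represent
$$\mathcal B^\circ_{\mathbf v}=\{\mathbf b\in\mathcal B_{\mathbf v}:b_j\le\bar b_j\text{ for all }j\}.$$

**Nodes and edges.** Start with nodes $(j,p,s)$, where $0\le j\le M$, $p\in\mathbb G$, $p\le\bar b_j$, and $s\in[0,W_j]$ is a multiple of $\epsilon$. Such a node means that $j$ bids with sum $s$ have been placed and the next bid is at most $p$. The source is $(0,1,0)$. For $j<M$, there are up to two outgoing edges:

- an edge to $(j,p-\epsilon,s)$, of weight zero;
- an edge to $(j+1,p,s+p)$, of weight $(v_{j+1}-\alpha p)\mathbb I[p\ge\theta_{j+1}]$.

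Each is present if its endpoint exists. Nodes with $j=M$ lead to the sink with weight zero. Paths are in bijection with $\mathcal B^\circ_{\mathbf v}$, and path weight equals utility.

**Forgetting the sum.** Call $(j,p,s)$ *safe* if
$$W_j-s+\sum_{i>j}(v_i-p)^+\ge\beta M .$$
From a safe node, every nonincreasing continuation with $b_i\le\min\{p,\bar b_i\}$ satisfies NOB. Indeed, the slack starts nonnegative and grows while $v_i>p$. After those units it is at least $\beta M$, and each remaining unit reduces it by at most $\beta$.

Replace the safe nodes by nodes $(j,p,*)$, one for each pair with $p\le\bar b_j$, joined by the same two kinds of edges with the sum ignored. Redirect each edge from an unsafe node into a safe node to the corresponding starred node. Do the same with the source if it is safe. The bijection and the weights are preserved.

**Size.** There are $O(M/\epsilon)$ starred nodes. If $\beta=0$, there are no unsafe nodes. Otherwise put $h=\lceil\sqrt\beta M\rceil$. An unsafe node satisfies $h(v_{j+h}-p)<\beta M$, so
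$$v_{j+h}-\sqrt\beta<p\le v_j+\beta .$$
Since $\sum_{j=0}^M(v_j-v_{j+h})\le h$, the number of such pairs $(j,p)$ is at most
$$\frac{h+2\sqrt\beta(M+1)}\epsilon+M+1\lesssim\frac{\sqrt\beta M}\epsilon+\frac1\epsilon+M .$$
Each pair has at most $\beta M/\epsilon+1$ unsafe values of $s$. Out-degrees are at most two, so there are $O(S)$ edges.

The sums $\sum_{i>j}(v_i-p)^+$ can all be computed in $O(M/\epsilon)$ time, and the unsafe values of $s$ for each pair form an interval. This gives the construction time. Under Assumption 1, both $M$ and $1/\epsilon$ are at most $\sqrt\beta M/\epsilon$, which gives the last claim. ∎

### A.2 Proof of Theorem 3.2

Given $\mathbf v$ in round $t$, sample $\mathbf b\in\mathcal B^\circ_{\mathbf v}$ with probability proportional to $\exp(\lambda\sum_{t'<t}U(\mathbf b;\boldsymbol\theta^{t'}))$. By (2), the cumulative edge weights can be read from the counters. A backward pass computes the total exponential weight of the paths from each node to the sink. A forward pass then samples a path (Takimoto and Warmuth, 2003). This costs $O(S)$ operations.

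For each fixed $\mathbf v$, these distributions are those of Hedge on at most $(n+1)^M$ experts with gains in $[0,M]$. The standard regret bound is $M\ln(n+1)/\lambda+\lambda TM^2/8$. Take $\lambda=\sqrt{8\ln(n+1)/(MT)}$, recall that $\mathcal B^\circ_{\mathbf v}$ contains an optimal strategy, and average over $\mathbf v$. ∎

### A.3 Proof of Lemma 4.1

Let $\mathbf b\in\mathcal F$. Its depths are nondecreasing within each group and are less than $8L$, so $\mathbf b\in\mathcal B$. By (5), its total depth is
$$\sum_{h=1}^3\big(2m(Lh+\ell_h)+r_h\big)=\Delta ,$$
so $B_M=W_M$. The slack $W_j-B_j$ is nondecreasing through the groups and then decreases to zero along the tail. Hence $\mathbf b\in\mathcal B_{\mathbf v}$.

Let $\Pi$ be the sum of the following terms.

1. For each tail unit, $\mathbb I[\delta_j\ne0]$.
2. For each unit in block $h$ of a group, $\mathbb I\big[\delta_j\notin\{0\}\cup[2Lh,2L(h+1))\big]$.
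3. For each group, with first unit $j$ and last unit $j'$, the term $\mathbb I[\delta_{j'}>0]-\mathbb I[\delta_j>0]$.
4. For each block, with first unit $j$ and last unit $j'$, the terms $\lfloor\delta_{j'}/2\rfloor-\lfloor\delta_j/2\rfloor$ and $\mathbb I[\delta_j\text{ is odd}]$.

For any $\mathbf b\in\mathcal B$, depths are nondecreasing within a group, so every term is nonnegative. Collecting terms by unit gives $|\pi_j|\le n+3\le2n$. All terms vanish on $\mathcal F$.

Conversely, suppose $\Pi(\mathbf b)=0$ and $B_M=W_M$. The tail has depth zero, and each group either has depth zero throughout or carries three codes. A group of the second kind has total depth at least $12mL$. Since $0<\Delta<24mL$, there is exactly one such group. Its codes satisfy
$$2m\sum_h\ell_h+\sum_hr_h=2m(L-1)+m-1 .$$
As $0\le\sum_hr_h\le3m-3$, reduction modulo $2m$ gives $\sum_hr_h=m-1$. Then (5) follows. ∎

### A.4 Proof of Lemma 4.2

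Let $p_1>\dots>p_J$ be the distinct bids in $\mathbf b^*$, so $J\le k+6$. Let $j_a$ be the last unit with bid $p_a$, and put $\lambda=\beta/16$. Give weight $\lambda^a$ to the profile whose first $j_a$ entries are $p_a$ and whose other entries are $1+\epsilon$.

Consider the $j$-th term of (2), where $b^*_j=p_a$. Unit $j$ can be won only in profiles $a,\dots,J$, and the bid $p_a$ wins it in all of them. By (4), this bid earns at least $(\beta/4)\lambda^a$. A higher bid earns no more. A lower bid earns at most
$$\sum_{a'>a}\lambda^{a'}\le2\lambda^{a+1}=(\beta/8)\lambda^a .$$

Since the bids of $\mathbf b^*$ sum to $W_M$, every other NOB strategy bids lower on some unit. It therefore loses at least $(\beta/8)\lambda^J\ge\tau_\alpha$. The weights sum to less than one, so normalizing them only increases the loss. ∎

### A.5 Proof of Lemma 4.3

Let $\chi(\mathbf b)=(\mathbb I[b_j=p])_{j\in[M],\,p\le c_j}$. By (3) and (4), its coordinates are linear combinations of utilities. So there are vectors on the edges whose sum along any source–sink path is $\chi$ of that path's strategy.

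Choose one path for each represented member of $\mathcal F$. Suppose the paths for $\mathbf b\ne\mathbf b'$ meet at a node. Exchanging their portions after that node gives two paths, with strategies $\tilde{\mathbf b},\tilde{\mathbf b}'\in\mathcal B_{\mathbf v}$, such that
$$\chi(\tilde{\mathbf b})+\chi(\tilde{\mathbf b}')=\chi(\mathbf b)+\chi(\mathbf b').$$
Thus $\{\tilde b_j,\tilde b'_j\}=\{b_j,b'_j\}$ as multisets for every $j$. The new strategies have penalties $\Pi$ summing to zero and total bids summing to $2W_M$. By NOB and Lemma 4.1, both lie in $\mathcal F$.

By (7), $z(\tilde{\mathbf b})+z(\tilde{\mathbf b}')=z(\mathbf b)+z(\mathbf b')$. So $\tilde{\mathbf b}$ shares two labels with $\mathbf b$ or with $\mathbf b'$, and hence equals one of them. It follows that the two chosen paths either *agree before* the node, meaning that their vector sums up to it are equal, or *agree after* it. They cannot do both, because $\mathbf b\neq\mathbf b'$.

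Now suppose that every edge $e_i$ of a chosen path $\mathfrak p=(e_1,\dots,e_s)$ lies on another chosen path $\mathfrak p_i$. At the source, $\mathfrak p$ and $\mathfrak p_1$ agree before. If $\mathfrak p$ and $\mathfrak p_i$ agree before the start of $e_i$, they also agree before its end. At that node, $\mathfrak p$ and $\mathfrak p_{i+1}$ must agree before as well. Otherwise $\mathfrak p_i$ and $\mathfrak p_{i+1}$ would agree neither before nor after it.

By induction, $\mathfrak p$ and $\mathfrak p_s$ agree before the sink. They then represent the same strategy, a contradiction. Hence every chosen path has an edge that no other chosen path uses. ∎

### A.6 Proofs of Theorems 4.4 and 4.5

By Lemma 4.3, a DAG with fewer than $|\mathcal F|$ edges misses some $\mathbf b^*\in\mathcal F$. Draw profiles i.i.d. from the distribution $\mu$ of Lemma 4.2. The learner loses at least $\tau_\alpha$ per round in expectation relative to $\mathbf b^*$, so some fixed sequence gives regret at least $\tau_\alpha T$. Approximating $\mu$ by rational weights gives a finite sequence on which no path is optimal. This proves Theorem 4.4.

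For Theorem 4.5, Theorem 3.1 gives the upper bound, and Theorem 4.4 with (6) gives the lower bound $\Omega(\beta^{3/2}M^2/\epsilon^2)$. That term dominates when $\alpha=0$. It remains to prove $\Omega(M/\epsilon)$ for $\alpha>0$.

Take $\mathbf v=(1,\dots,1)$. For $j\in[M]$ and $p\in\mathbb G\setminus\{0,1\}$, consider the strategy with $j$ bids $p$ followed by zeros. Let the sequence consist of one all-zero profile and sufficiently many copies of the profile with $j$ entries $p$ followed by entries $1+\epsilon$. The strategy uniquely maximizes every term of (2), so an exact DAG represents it.

The vectors $(\mathbb I[b_i=p'])_{i\in[M],\,0<p'<1}$ of these $M(n-1)$ strategies are linearly independent. By (3), they all lie in the span of one vector per edge. So there are at least $M(n-1)$ edges. ∎

### A.7 Proof of Lemma 5.1

Put $\kappa=4/\beta$, $E=5\kappa Mn$ and $\Gamma=2M+3$. Then $\Gamma|\pi_j|\le E$.

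**Expressing the objective.** By (7), $\langle g,z(\mathbf b)\rangle$ is a linear combination of indicators $\mathbb I[b_j=p]$ with $p\le c_j$. Its coefficients have absolute value at most $2$. By (3) and (4),
$$\langle g,z(\mathbf b)\rangle=\sum_{j,p}\nu^g_{j,p}\,U(\mathbf b;\mathbf e^{j,p})\qquad\text{for all }\mathbf b\in\mathcal B,$$
where $\nu^g$ is linear in $g$ and $|\nu^g_{j,p}|\le4\kappa$. Let $\mu'$ place weight $4\kappa$ on $\mathbf e^{j,p}$ for every $j$ and $p\in\mathbb G\cup\{1+\epsilon\}$, adding weights when profiles coincide. Then $\mu'+\nu^g\ge0$ and $\|\mu'\|_1=4\kappa M(n+2)\le E$.

**Making $\mathcal F$ optimal.** Set $C_M=2E$ and, for $j<M$,
$$C_j=\begin{cases}C_{j+1}+3E&\text{if }v_j=v_{j+1},\\ \kappa(C_{j+1}+4En)+2E&\text{otherwise}.\end{cases}$$
The second case occurs $k$ times, so $C_1\lesssim_\alpha(Mn)^2$. Define
$$G_j(p)=C_j+3Ep/\epsilon-\Gamma\pi_j(p).$$
This function is positive, and it increases by at least $E$ at every price increment. Let
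$$\Phi_j(p)=\frac{G_j(p)}{v_j-\alpha p}-N_j^{\mu'}(p)\quad\text{for }p\le c_j,\qquad \Phi_j(p)=\Phi_j(c_j)\quad\text{for }p>c_j .$$
For $p\le c_j$, the factor $1/(v_j-\alpha p)$ is nondecreasing in $p$ and lies in $[1,\kappa]$. Also $0\le N_j^{\mu'}\le E$. Hence $\Phi_j$ is nondecreasing, and
$$0\le C_j-2E\le\Phi_j\le\kappa(C_j+4En).$$

Moreover, $\Phi_j\ge\Phi_{j+1}$. If $v_j\ne v_{j+1}$, this follows from the last display and the choice of $C_j$. If $v_j=v_{j+1}$, it follows from $c_j=c_{j+1}$ and $G_j\ge G_{j+1}+E$.

For $x\in(0,\Phi_1(1)]$, let $\theta_j(x)$ be the least $p\in\mathbb G$ with $\Phi_j(p)\ge x$, or $1+\epsilon$ if there is none. This vector is nondecreasing in $j$, so it is a profile. Lebesgue measure on $x$ induces weights $\mu''$ with $N_j^{\mu''}=\Phi_j$ and $\|\mu''\|_1\lesssim_\alpha(Mn)^2$. Put $\mu^g=\mu'+\mu''+\nu^g$.

**The optimum.** For $p\le c_j$ we have $(v_j-\alpha p)N_j^{\mu^0}(p)=G_j(p)$. For $p>c_j$, the left side is at most $G_j(c_j)+E\le G_j(p)$. With $K=\sum_jC_j+3EW_M/\epsilon$, this gives
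$$U(\mathbf b;\mu^g)\le K-3E\,\frac{W_M-B_M}\epsilon-\Gamma\,\Pi(\mathbf b)+\langle g,z(\mathbf b)\rangle ,$$
with equality on $\mathcal F$. There the utility is $K+\langle g,z(\mathbf b)\rangle\ge K-3$.

For $\mathbf b\in\mathcal B_{\mathbf v}\setminus\mathcal F$, both $(W_M-B_M)/\epsilon$ and $\Pi(\mathbf b)$ are nonnegative integers, and one of them is positive. Since $3E\ge\Gamma$ and $|\langle g,z(\mathbf b)\rangle|\le2M$, the utility is at most $K-\Gamma+2M=K-3$. ∎

### A.8 Proof of Lemma 5.2

Choose a positive integer $h$ with $(ehQ^2)^{1/h}\le Q^{\eta/2}$. Set $A=Q^h$ and $D=(AQ)!$. The matrix has a nonzero entry, so it suffices to treat large $d$. Put $s=\lceil d/h\rceil$, $H=AQd+1$, and
$$\Sigma=\sum_{i\le s}\binom di\binom Q2^i\le(ehQ^2)^{d/h+1}\lesssim_{Q,\eta}Q^{\eta d/2}.$$

A *box* consists of a set $I\subseteq[d]$ of size $s$ and values $x_i<y_i$ in $\{0,\dots,Q-1\}$ for each $i\in I$. There are at most $\Sigma$ boxes. A set $Y$ of columns *shatters* the box if, for every $J\subseteq I$, some $\mathbf u\in Y$ has $u_i=y_i$ on $J$ and $u_i=x_i$ on $I\setminus J$.

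We use the multivalued Sauer lemma (Natarajan, 1989; Haussler and Long, 1995): a set that shatters no box has at most $\sum_{i<s}\binom di\binom Q2^i$ elements. It follows by deleting the last coordinate, which gives $f(d,s)\le f(d-1,s)+\binom Q2f(d-1,s-1)$ for the maximum size $f$ of such a set.

Call an entry a *target* if $w=\langle\mathbf a,\mathbf u\rangle+D$. There are $A^dQ^d$ targets, all nonzero. Fix a rectangle with no zero entry. For each of its rows, let $Y_{\mathbf a,w}$ be the set of its columns that form a target with that row. Call the row *heavy* if $|Y_{\mathbf a,w}|>\Sigma$. The other rows contain at most $A^dH\Sigma$ targets of the rectangle.

**There are few heavy rows.** For each heavy row, choose a box shattered by $Y_{\mathbf a,w}$. The row's *signature* consists of this box, the entries of $\mathbf a$ outside $I$, and the integer
$$w-D-\sum_{i\in I}a_ix_i .$$
By shattering with $J=\emptyset$, this integer equals $\sum_{i\notin I}a_iu_i$ for some column $\mathbf u$. It therefore lies in $\{0,\dots,AQd\}$. So there are at most $\Sigma A^{d-s}H$ signatures.

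Let $(\mathbf a,w)$ and $(\mathbf a',w')$ have the same signature. Then $w-w'=\sum_{i\in I}(a_i-a_i')x_i$. For $J\subseteq I$, take the column $\mathbf u\in Y_{\mathbf a',w'}$ given by shattering. Since the rectangle has no zero entry,
$$0\ne\langle\mathbf a,\mathbf u\rangle-w=-D+\sum_{i\in J}(a_i-a'_i)(y_i-x_i).\tag{8}$$
Suppose $a_i>a'_i$ for at least $AQD$ indices. The corresponding products lie in $[AQ]$, so some value $o$ occurs at least $D$ times. As $o$ divides $D$, taking $J$ to be $D/o$ of these indices contradicts (8).

By symmetry, $\mathbf a$ and $\mathbf a'$ differ in fewer than $2AQD$ coordinates. The signature and $\mathbf a$ determine $w$, so each signature belongs to at most $(dA)^{2AQD}$ rows.

**Counting targets.** A heavy row has at most $Q^d\le A^s$ targets. The rectangle therefore contains at most $2A^dH\Sigma(dA)^{2AQD}$ targets in total. Since $A$ and $D$ do not depend on $d$, a cover needs at least
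$$\frac{Q^d}{2H\Sigma(dA)^{2AQD}}\gtrsim_{Q,\eta}Q^{(1-\eta)d}$$
rectangles. ∎

### A.9 Proof of Theorem 5.3

We may assume $R\le(Mn)^2$, since otherwise the claimed bound holds. Define
$$V_g(y)=\sum_{\boldsymbol\theta}\mu^g_{\boldsymbol\theta}\ell_{\boldsymbol\theta}(y)-K .$$
As $\mu^g$ is affine in $g$, we can write $V_g(y)=\psi(y)+\langle g,\phi(y)\rangle$ with $\psi$ and $\phi$ affine. Put $\sigma=\gamma\max_g\|\mu^g\|_1\lesssim_\alpha\gamma(Mn)^2$. Lemma 5.1 gives
$$\Big|\max_{y\in P}V_g(y)-\max_{z\in\mathcal Z}\langle g,z\rangle\Big|\le\sigma\qquad\text{for all }g\in[-1,1]^{\mathcal I}.\tag{9}$$

**Step 1: each $z\in\mathcal Z$ is nearly represented in $P$.** Let $y_z$ maximize $V_{z/2}$, so that $|V_{z/2}(y_z)-3/2|\le\sigma$. For any $g\in[-1,1]^{\mathcal I}$, the vector $z/2+g/6$ has its three largest coordinates on the labels of $z$. Hence $z$ maximizes this objective over $\mathcal Z$. By (9),
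$$V_{z/2}(y_z)+\tfrac16\langle g,\phi(y_z)\rangle\le\tfrac32+\tfrac16\langle g,z\rangle+\sigma .$$
Since $g$ is arbitrary, $\|\phi(y_z)-z\|_1\le12\sigma$. Then $\psi(y_z)=V_{z/2}(y_z)-\langle z/2,\phi(y_z)\rangle$ has absolute value at most $7\sigma$. Thus
$$|V_g(y_z)-\langle g,z\rangle|\le19\sigma\qquad\text{for all }g\in[-1,1]^{\mathcal I}.\tag{10}$$

**Step 2: embedding the matrix.** Fix an integer $q$ with $q^{\eta/2}\ge4$. Apply Lemma 5.2 with $Q=q^2$ and with $\eta/4$ in place of $\eta$. Let
$$d_1=\lfloor\log_{2q}L\rfloor,\qquad d_2=\lfloor\log_{2q}m\rfloor,\qquad d=d_1+d_2 .$$
Define the injection $\iota:\{0,\dots,2q-1\}^d\to X$ by reading the first $d_1$ and the last $d_2$ coordinates as numerals in base $2q$.

Each column $\mathbf u$ is uniquely $\mathbf x+q\mathbf x'$ with $\mathbf x,\mathbf x'\in\{0,\dots,q-1\}^d$. Let $z^{i,\mathbf u}\in\mathcal Z$ correspond to group $i$ carrying the codes
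$$\iota(\mathbf x),\qquad\iota(\mathbf x'),\qquad(L-1,m-1)-\iota(\mathbf x+\mathbf x').$$
These satisfy (5). For every row $(\mathbf a,w)$, expanding the squares gives
$$(\langle\mathbf a,\mathbf u\rangle-w)^2=(1-q)(\langle\mathbf a,\mathbf x\rangle-w)^2+(q^2-q)\langle\mathbf a,\mathbf x'\rangle^2+q(\langle\mathbf a,\mathbf x+\mathbf x'\rangle-w)^2 .$$
The three terms are functions of the first, second and third code respectively. Let $F\ge1$ bound all their absolute values, with $F\lesssim_\eta(d+1)^2$.

Given $(i,\mathbf a,w)$, define $f\in\mathbb R^{\mathcal I}$ as follows. On the labels used by the vectors $z^{i,\mathbf u}$, it equals these three terms. On the other labels of group $i$ it equals $3F$. Outside group $i$ it is zero.

Then $\langle f,z\rangle\ge0$ for every $z\in\mathcal Z$. Indeed, a vector in group $i$ that is not of the form $z^{i,\mathbf u}$ has a first or second label of value $3F$, and its other two labels have values at least $-F$. So $g=g(i,\mathbf a,w):=-f/(3F)$ lies in $[-1,1]^{\mathcal I}$ and satisfies
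$$\max_{z\in\mathcal Z}\langle g,z\rangle\le0,\qquad-\langle g,z^{i',\mathbf u}\rangle=\mathbb I[i=i']\,\frac{(\langle\mathbf a,\mathbf u\rangle-w)^2}{3F}.\tag{11}$$

Let $\mathsf S$ be the matrix on the right, with rows $(i,\mathbf a,w)$ and columns $(i',\mathbf u)$. Its nonzero entries lie in $[1/(3F),1]$. It is block diagonal with $k$ blocks, and a rectangle without zeros lies in a single block. By Lemma 5.2, the size of any cover is
$$\gtrsim_\eta k\,q^{(2-\eta/2)d}\ge k(2q)^{(2-\eta)d}\gtrsim_\eta k(Lm)^{2-\eta}\gtrsim\beta^{-1/2}(\beta Mn)^{2-\eta}.\tag{12}$$

**Step 3: a small LP gives a small cover.** By (9) and (11), the affine function $\sigma-V_g$ is nonnegative on $P$ for each row $g=g(i,\mathbf a,w)$. By Farkas' lemma, it is a nonnegative combination of the $R$ slack functions and the constant $1$. Evaluating at the points $y_z$ for $z=z^{i',\mathbf u}$ gives a matrix $\widetilde{\mathsf S}$ that is a sum of $R+1$ nonnegative matrices of rank at most one. By (10), it differs from $\mathsf S$ by at most $20\sigma$ in each entry.

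Put $\lambda=1/(4F(R+1))$. Since $d\le\log_2(Mn)$ and $R\le(Mn)^2$, we have $\lambda^2\gtrsim_\eta(Mn)^{-5}$. Choose $\gamma_{\alpha,\eta}$ small enough that $20\sigma<\lambda^2/2$. All entries of $\widetilde{\mathsf S}$ are then at most $2$. They are at least $1/(4F)$ where $\mathsf S$ is nonzero, and less than $\lambda^2/2$ where $\mathsf S$ is zero.

For each summand $\mathsf T$, take the rectangle formed by the rows and the columns in which $\mathsf T$ has an entry at least $\lambda$. These rectangles contain every nonzero entry of $\mathsf S$. If $(x,y)$ lies in the rectangle of $\mathsf T$, there are $x',y'$ such that
$$\mathsf T_{xy}\mathsf T_{x'y'}=\mathsf T_{xy'}\mathsf T_{x'y}\ge\lambda^2 .$$
Hence $\mathsf T_{xy}\ge\lambda^2/2$, and so $\mathsf S_{xy}\ne0$. We have found a cover with at most $R+1$ rectangles. In particular $R+1\ge k\ge2$, so $R\ge(R+1)/2$. The size bound now follows from (12).

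**Regret.** For a learner running on $P$, let $\ell_{\boldsymbol\theta}(y)$ be the expected utility of the lottery at $y$. These are lotteries over NOB strategies, so $\sum_{\boldsymbol\theta}\mu_{\boldsymbol\theta}\ell_{\boldsymbol\theta}(y)\le\mathsf{OPT}(\mu)$ for all $y$ and $\mu$. If $P$ has too few inequalities, the size bound gives a distribution $\mu$ under which every $y\in P$ loses more than $\gamma$. Drawing the profiles i.i.d. from $\mu$ gives expected regret at least $\gamma T$, and so does some fixed sequence. ∎
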